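# Sharp Bayesian Cramér–Rao bounds reveal a critical constraint exponent for power-law efficient codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Morais and Pillow (2018) proposed that the mean $L_p$ error of any estimator is at least the prior average of $J^{-p/2}$, where $J$ is the Fisher information. Minimizing this average under a budget $\int J^\beta\le c$ makes $J$ a power of the prior. Their bound is false as stated. Here we replace it, for scalar stimuli and every $p>0$, by a bound that holds at every noise level and has the best constant $\kappa_p$. We then minimize the actual error over all encoders and decoders that meet the budget. For locally bounded, almost everywhere continuous priors with a moment of order above $p/(2\beta)$, we obtain the large-budget limit of the rescaled optimal error. Its constant $K(p,\beta)$ does not depend on the prior and is positive exactly when $\beta\ge1/2$. It equals $\kappa_p$ above a critical exponent $\beta_c(p)$ and is strictly smaller below it. We prove that $\beta_c(p)=1$ for $p\ge2$, whereas $1/2<\beta_c(p)<1$ for $p<2$. For continuous positive priors on a compact interval, power-law codes are therefore asymptotically optimal above this threshold and suboptimal below it. The latter case includes the widely used constraint $\beta=1/2$, for every $p$.

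## 1 Introduction

Theories of efficient coding ask how a sensory system should spend limited resources. A common answer treats the Fisher information $J(x)$ both as the resource and as a stand-in for accuracy, and optimizes its allocation across stimuli $x$ [1–4]. This approach underlies the Wei–Stocker law relating bias to discriminability [4] and later accounts of perceptual bias [5, 6].

The bound proposed by Morais and Pillow [1] to justify the stand-in reads

$$\mathbb E|\hat x-x|^p\ \ge\ \int\rho(x)\,J(x)^{-p/2}\,dx, \tag{1}$$

where $\rho$ is the prior density and $\hat x$ is any estimator. Under the constraint $\int J^\beta\le c$, the right side is smallest for a *power-law efficient code*, $J\propto\rho^q$.

Do these codes minimize the error itself, at least for large $c$? A corrected version of (1) that is tight for each fixed shape of $J$ does not settle this. The encoder may change with $c$, and its Fisher information may oscillate on the scale of the error. Here we optimize over all such encoders. The answer changes at a critical value of $\beta$, and this value equals $1$ precisely when $p\ge2$.

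We begin with (1) and the bounds already known (Section 2). We then give a sharp replacement and a limit formula for the optimal error under a budget (Section 3). Our main result identifies the transition in $\beta$ (Section 4), which we illustrate with examples (Section 5). All proofs are in the Supplementary Materials.

## 2 The Morais & Pillow bound

Throughout, we write

$$\alpha=\frac p2,\qquad q=\frac1{\alpha+\beta},\qquad \gamma=\frac\beta{\alpha+\beta},\qquad \theta=\frac\alpha\beta,\qquad Z=\int\rho^\gamma .$$

Building on work of Wang, Stocker and Lee [3], Morais and Pillow showed that the right side of (1) is minimized when $J^\beta/c$ equals the *escort density* $\rho^\gamma/Z$. If (1) were true, every code within the budget would therefore satisfy

$$\mathbb E|\hat x-x|^p\ \ge\ Z^{1/\gamma}c^{-\theta}. \tag{2}$$

To see that (1) fails, let $x$ and $\xi$ be independent standard Gaussians and observe $y=x+\xi/\sqrt k$, so that $J=k$. The posterior mean has error $(1+k)^{-p/2}\,\mathbb E|\xi|^p$. This is below $k^{-p/2}$ for small $k$, and for every $k$ if $p\le2$.

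Several valid bounds are known. For $p=2$ there are the van Trees inequality [7], its weighted forms [8, 9], and the optimal-bias bound, which is tight at high signal-to-noise ratio (SNR) under regularity conditions [10]. For $p\ge1$, Chen and Özgür [11] used Efroimovich's entropy inequality (see [12]) to prove

$$\mathbb E|\hat x-x|^p\ge\left(\frac{\sqrt{2\pi e}}{2e^{1/p}\,\Gamma(1/p)\,p^{1/p-1}}\right)^{p}\left(\int\rho J+\int\frac{\rho'^2}{\rho}\right)^{-p/2}. \tag{3}$$

Young [9] gives a weighted $L_p$ bound for $p>1$, which uses the moment of order $p/(p-1)$ of the score in place of $J$. These results bound the error of a given encoder. They do not determine the least error attainable under the budget.

On the coding side, Bethge, Rotermund and Pawelzik showed that Fisher information can misrepresent the error of Poisson neurons, and found a transition to binary tuning at low spike counts [13]. The transition we find persists as the budget tends to infinity.

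## 3 Sharp bounds on $L_p$ error

A *code* on an interval consists of encoding densities $P(y\mid x)$ on a $\sigma$-finite measure space and a measurable decoder $\hat x(y)$. Our only regularity assumption is that $x\mapsto u_x=\sqrt{P(\cdot\mid x)}$ is absolutely continuous in $L^2$ on compact intervals. We set

$$J(x)=4\|u_x'\|^2,\qquad r(x)=\mathbb E\big[\,|\hat x-x|^p\mid x\big],\qquad R=\int\rho\,r .$$

Codes are defined on $\mathbb R$ unless we say otherwise. Responses may be discrete or continuous, and of any dimension.

Minimizing Fisher information under a moment constraint is known to lead to a Schrödinger equation (see [14], and [15] for a related use in Bayesian bounds). Let $E$ be the lowest eigenvalue, and $\psi>0$ the normalized ground state, of

$$-4\psi''+|z|^p\psi=E\psi .$$

The *ground-state code* reports $\hat x=y=x+\xi$, where $\xi$ has density $f=\psi^2$. Its error and Fisher information are constants $r_0$ and $J_0$, from which we define $\kappa_p$:

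$$r_0=\frac{2E}{p+2},\qquad J_0=\frac{pE}{p+2},\qquad \kappa_p=r_0J_0^{p/2}. \tag{4}$$

For $h>0$, let $\Delta_h(x)=h^{-1}\cos^2(\pi x/2h)\,\mathbf 1_{|x|\le h}$. Put $J_h=J*\Delta_h$ and $\rho_h(t)=\inf_{|x-t|<h}\rho(x)$.

**Theorem 1** (Bayesian Cramér–Rao bound for $L_p$ error). *Let $p>0$.*

*(a) For every prior density, every code and every $h>0$,*

$$R\ \ge\ \kappa_p\int\rho_h(x)\left(J_h(x)+\frac{\pi^2}{h^2}\right)^{-p/2}dx. \tag{5}$$

*(b) Let $\rho$ be continuous on a compact interval $I$ and zero outside it, and let $j$ be continuous and positive on $I$. As $k\to\infty$, the infimum of $R$ over codes with $J=kj$ on $I$ is asymptotic to $\kappa_p\int_I\rho\,(kj)^{-p/2}$. In particular, $\kappa_p$ cannot be increased in (5).*

We now let the allocation vary freely, and define

$$R^*(c)=\inf\Big\{R:\ \int J^\beta\le c\Big\}.$$

**Theorem 2** (Optimal error under a Fisher budget). *For all $p,\beta>0$ there is a constant $K(p,\beta)$, positive if and only if $\beta\ge1/2$, with the following property. Let $\rho$ be locally bounded and continuous almost everywhere, with $\int|x|^m\rho<\infty$ for some $m>\theta$. Then*

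$$\lim_{c\to\infty}c^{\theta}R^*(c)=K(p,\beta)\,Z^{1/\gamma}. \tag{6}$$

*If $\beta\ge1/2$, then along any family of codes with $\int J^\beta\le c$ and $R/R^*(c)\to1$, the measures $J^\beta dx/c$ converge weakly to $\rho^\gamma dx/Z$.*

Equation (6) is the correct form of (2). It is an analogue of Zador's theorem in quantization [16], with a Fisher budget in place of a codebook size. For $\beta\ge1/2$, it shows that the escort allocation of [1] is forced on average over every fixed interval. For $\beta<1/2$, even the rate in (2) is wrong.

## 4 Deriving the critical constraint exponent

Weak convergence leaves room for fine structure in $J$. Our main theorem says when such structure lowers the error.

**Theorem 3** (Critical exponent). *For every $p>0$ there is a number $\beta_c(p)$ such that*

$$K(p,\beta)<\kappa_p\quad\text{for }\beta<\beta_c(p),\qquad K(p,\beta)=\kappa_p\quad\text{for }\beta>\beta_c(p).$$

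*Moreover $K(p,1)=\kappa_p$, and*

$$\beta_c(p)=1\quad\text{if }p\ge2,\qquad \tfrac12<\beta_c(p)<1\quad\text{if }0<p<2 .$$

**Corollary.** *Let $\rho$ be continuous and positive on a compact interval and zero outside it. Let $R_{\rm pow}(c)$ be the infimum of $R$ over codes with $J\propto\rho^q$ and $\int J^\beta=c$. Then $R^*(c)/R_{\rm pow}(c)\to K(p,\beta)/\kappa_p$. Power-law codes are thus asymptotically optimal if $\beta>\beta_c(p)$ or $\beta\ge1$, and are not if $\beta<\beta_c(p)$.*

Indeed, Theorem 1(b) with $j=\rho^q$ and $k=(c/Z)^{1/\beta}$ gives $R_{\rm pow}(c)\sim\kappa_pZ^{1/\gamma}c^{-\theta}$, which we compare with (6).

The idea behind Theorem 3 is that a concave cost, $\beta<1$, rewards fluctuations of $J$. We can create fluctuations by reweighting the responses of the ground-state code by $1+\varepsilon\cos\omega y$. The price of doing so is governed by the Fourier transform $F(\omega)$ of $f$, and there are three cases.

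1. For $p>2$, $F$ has real zeros. At a suitable zero the fluctuation is free, so every $\beta<1$ favors it.
2. For $p=2$, $F$ has no zeros, but the ratio of price to reward tends to $0$ as $\omega\to\infty$.
3. For $p<2$, $F$ is positive with a polynomial tail. We deduce a stability inequality under which every fluctuation has a quadratic price. A slightly concave cost cannot pay this price, although the cost $\sqrt J$ can.

## 5 Evaluating the bounds under different losses and constraints

### 5.1 Convex constraints

For $\beta\ge1$ the constant in (6) is $\kappa_p$. A Gaussian trial function shows that $\kappa_p<1$ for $p<2$. For $p>2$, Jensen's inequality and $J_0\int z^2f\ge1$ give $\kappa_p>1$. So the constant $1$ in (1) and (2) is asymptotically too large for $p<2$ and too small for $p>2$.

The table uses the known lowest eigenvalues $1.01879$, $1$ and $1.06036$ of $-d^2/dz^2+|z|^p$ for $p=1,2,4$. Multiplying them by $4^{p/(p+2)}$ gives $E$. No proof depends on these numerical values.

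| | $p=1$ | $p=2$ | $p=4$ |
|---|---|---|---|
| Constant in (3) | 0.760 | 1 | 2.484 |
| Sharp constant $\kappa_p$ | 0.792 | 1 | 2.826 |
| Attained by Gaussian noise | 0.798 | 1 | 3 |

### 5.2 The Wei–Stocker constraint

The constraint $\int\sqrt J\le c$ is below the threshold for every $p$. For squared error this can be seen directly. Take the uniform prior on $[0,1]$, divide it into $n$ equal cells, and report the midpoint of the cell containing $x$. A switch between adjacent reports can be made arbitrarily abrupt at a cost of $\pi$. Hence

$$K(p,\tfrac12)\le\frac{(\pi/2)^p}{p+1},\qquad\text{and so}\qquad K(2,\tfrac12)\le\frac{\pi^2}{12}<0.823 .$$

For every prior in the Corollary, the optimal squared error at large budgets is therefore at least 17% below that of the best power-law code.

## 6 Discussion

For scalar stimuli, large budgets and the priors considered here, the power law is correct on average for all $\beta\ge1/2$. Imposing it pointwise loses nothing asymptotically above $\beta_c(p)$, and loses at least a constant factor below it. Since the discrimination threshold scales as $J^{-1/2}$ in the models of [1, 4], this distinction matters when discriminability is predicted from a prior. We have not studied the biases of the optimal codes, and our encoders are subject to no biological restriction beyond the budget.

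For $p<2$, we have not found the value of $\beta_c(p)$ or treated the endpoint $\beta=\beta_c(p)$. For $1/2\le\beta<\beta_c(p)$, we characterize $K(p,\beta)$ by a prior-free variational problem but have no closed form. We also do not know whether that problem has periodic minimizers.

# Supplementary Materials

We write $V(z)=|z|^p$, and $dy$ for the measure on responses. For any code we use the version $u(x,y)=u_{x_0}(y)+\int_{x_0}^xu'_t(y)\,dt$, which is locally absolutely continuous in $x$ for almost every $y$. Since $\|u_x\|=1$, we have $\int u_xu_x'\,dy=0$.

We use the following standard facts [17]. The eigenvalue $E$ is simple and is the minimum of $\int(4|\phi'|^2+V|\phi|^2)$ over unit vectors $\phi\in L^2$. The ground state $\psi$ is even, positive and $C^2$. It is smooth away from $0$, and it and its derivatives decay faster than any exponential. Stationarity under dilations gives $J_0=\alpha r_0$. Together with $r_0+J_0=E$, this gives (4).

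## 1 Ground-state derivation of Theorem 1

Translating and dilating the variational characterization of $E$ gives, for $a\in\mathbb R$ and $\sigma>0$,

$$\int|x-a|^p\phi^2+4\sigma^{p+2}\int\phi'^2\ge E\sigma^p\int\phi^2 .$$

Let $\chi$ be Lipschitz with compact support. Take $\phi=\chi\,u(\cdot,y)$ and $a=\hat x(y)$, and integrate over $y$. The cross term vanishes, leaving

$$\int\chi^2r+\sigma^{p+2}\int(\chi^2J+4\chi'^2)\ \ge\ E\sigma^p\int\chi^2. \tag{7}$$

If $\int\chi^2J=\infty$ this is trivial; otherwise $\phi\in H^1$ for almost every $y$, as required.

Choose $\chi^2=\Delta_h(\cdot-t)$, so that $\int\chi^2=1$ and $4\int\chi'^2=\pi^2/h^2$. With $\sigma^2=J_0/(J_h(t)+\pi^2/h^2)$ we obtain

$$\int\Delta_h(x-t)\,r(x)\,dx\ge\kappa_p\big(J_h(t)+\pi^2/h^2\big)^{-p/2},$$

which also holds if $J_h(t)=\infty$. Multiply by $\rho_h(t)$ and integrate. Since $\int\rho_h(t)\Delta_h(x-t)\,dt\le\rho(x)$, this proves (a).

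The lower bound in (b) follows from (a) with $h=k^{-1/4}$ and Fatou's lemma. For the upper bound, extend $j$ to $\mathbb R$ by its endpoint values and let $T'=\sqrt{j/J_0}$. For $x\in I$, encode $y=T(x)+\xi/\sqrt k$ with $\xi\sim f$, and keep the encoder constant on each side of $I$. Decode by $\hat x=T^{-1}(y)$. Then $J=kj$ on $I$. Since $T$ is $C^1$ and bi-Lipschitz, dominated convergence gives

$$k^{p/2}R\to r_0\int\rho\,(T')^{-p}=\kappa_p\int\rho\,j^{-p/2}.\qquad\blacksquare$$

## 2 Full derivation of the optimal error under a budget

We follow the partition and Lagrangian methods of quantization theory [16, 18]. Codes are joined by a version of the IMS localization formula for Schrödinger operators.

### 2.1 Gluing codes

Suppose codes $u^i$ are given on sets $I_i$. Let $\chi_i\ge0$ be a locally finite family of Lipschitz functions, with $\chi_i=0$ outside $I_i$ and $\sum\chi_i^2=1$. On the disjoint union of the response spaces, $u=\bigoplus_i\chi_iu^i$ is a code. It selects code $i$ with probability $\chi_i(x)^2$, and

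$$r=\sum_i\chi_i^2r_i,\qquad J=\sum_i\chi_i^2J_i+4\sum_i\chi_i'^2. \tag{8}$$

To *switch* between two codes over an interval of length $\delta$, we use $\cos(\pi t/2\delta)$ and $\sin(\pi t/2\delta)$ for $0\le t\le\delta$. The last term of (8) is then $\pi^2/\delta^2$.

### 2.2 The constant $K$

Let $e(L)=\inf\int_0^L(r+J^\beta)$, over codes on $[0,L]$. Restricting codes shows that $e$ is superadditive, and the ground-state code gives $0\le e(L)\le(r_0+J_0^\beta)L$. Hence $e(L)/L\to e_*=\sup_Le(L)/L<\infty$. Define

$$K(p,\beta)=\gamma(1-\gamma)^\theta e_*^{1/\gamma}. \tag{9}$$

For $w,\lambda>0$, rescale stimulus and decoder by $\sigma=(\lambda/w)^{1/(p+2\beta)}$. On a compact interval $I$ this gives

$$\inf\int_I(wr+\lambda J^\beta)=w^\gamma\lambda^{1-\gamma}\,\sigma\,e(|I|/\sigma). \tag{10}$$

Suppose $\beta<1/2$. Report the nearest integer, switching over intervals of length $\delta<1$ centered at the half-integers. Then $r\le1$, and $J^\beta$ has mean $\pi^{2\beta}\delta^{1-2\beta}$, which tends to $0$ with $\delta$. By (10), $e_*\lambda^{1-\gamma}\le1$ for every $\lambda$, so $e_*=0$.

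Suppose $\beta\ge1/2$ and $\int_0^1(r+J^\beta)<\varepsilon$. There are $x\in[0,\frac14]$ and $x'\in[\frac34,1]$ at which $r\le4\varepsilon$. By Markov's inequality, the event $\{\hat x\le\frac12\}$ has probability at least $1-4^{p+1}\varepsilon$ under $x$, and at most $4^{p+1}\varepsilon$ under $x'$. The square roots of these probabilities differ by at most

$$\|u_x-u_{x'}\|\le\int_0^1\sqrt J\le\varepsilon^{1/(2\beta)}.$$

This is impossible for small $\varepsilon$, so $e_*\ge e(1)>0$.

### 2.3 General priors

Write $Z_I=\int_I\rho^\gamma$. The moment assumption and Hölder's inequality give $Z<\infty$. The function $\rho^\gamma$ is Riemann integrable on compact intervals. Applying (10) to lower Darboux sums shows that, for every interval $I$, bounded or not,

$$\liminf_{\lambda\to0}\ \lambda^{\gamma-1}\inf\int_I(\rho r+\lambda J^\beta)\ \ge\ e_*Z_I. \tag{11}$$

For a matching upper bound on $\mathbb R$, we first build a code for the tails. Let $T(0)=0$ and $T'(x)=\lambda^{-1/(p+2\beta)}(1+|x|)^{-m/p}$. Encode $y=T(x)+\xi$ with $\xi\sim\Delta_1$, so that $J=\pi^2T'^2$. Decode by $\hat x=T^{-1}(\operatorname{sgn}(y)(|y|-1)_+)$. Almost surely, $\hat x$ is defined, lies between $0$ and $x$, and satisfies $|T(\hat x)-T(x)|\le2$. Thus $|\hat x-x|\le2/T'(x)$, and

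$$\lambda^{\gamma-1}(\rho r+\lambda J^\beta)\le2^p\rho(x)(1+|x|)^m+\pi^{2\beta}(1+|x|)^{-m/\theta}.$$

Given $\varepsilon>0$, choose $\ell$ so that the right side has integral below $\varepsilon$ on $I_0=\{|x|>\ell\}$.

By Riemann integrability, we can cover $[-\ell,\ell]$ by finitely many bounded open intervals $I_i$, $i\ge1$, with weights $w_i>\sup_{I_i}\rho$ satisfying $\sum w_i^\gamma|I_i|\le Z+\varepsilon$. On the closure of each, take a code within $o(\lambda^{1-\gamma})$ of the infimum (10). Glue these codes and the tail code, using functions $\chi_i$ that do not depend on $\lambda$. By (8),

$$J^\beta\le(1+\varepsilon)\sum_i\mathbf 1_{I_i}J_i^\beta+C_\varepsilon\Big(\sum_i\chi_i'^2\Big)^\beta .$$

The last term is bounded with compact support, so it contributes $O(\lambda)=o(\lambda^{1-\gamma})$ to $\lambda\int J^\beta$. Letting $\varepsilon\to0$ and using (11), we find

$$\inf\Big(R+\lambda\int J^\beta\Big)=(e_*Z+o(1))\,\lambda^{1-\gamma}. \tag{12}$$

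### 2.4 From the multiplier to the budget

Take any family of codes attaining the right side of (12), and let $I$ be $\mathbb R$ or a half-line. Applying (11) to $I$ and to its complement gives

$$\int_I(\rho r+\lambda J^\beta)=(e_*Z_I+o(1))\lambda^{1-\gamma}.$$

Now apply (11) with $s\lambda$ in place of $\lambda$, for fixed $s>0$, and subtract:

$$(s-1)\,\lambda^\gamma\int_IJ^\beta\ge e_*Z_I(s^{1-\gamma}-1)-o(1).$$

Letting $s\to1$ from both sides yields

$$\lambda^\gamma\int_IJ^\beta\to(1-\gamma)e_*Z_I,\qquad\text{and hence}\qquad\lambda^{\gamma-1}R\to\gamma e_*Z. \tag{13}$$

Given $c$ and $\varepsilon>0$, define $\lambda$ by $\lambda^\gamma c=(1-\gamma)e_*Z+\varepsilon$. By (13), these codes meet the budget for large $c$. Since $\gamma\theta=1-\gamma$, letting $\varepsilon\to0$ gives $\limsup c^\theta R^*(c)\le KZ^{1/\gamma}$. This proves (6) if $e_*=0$.

If $e_*>0$, define $\lambda$ in the same way with $\varepsilon=0$. Then (12) gives

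$$R^*(c)\ge(e_*Z+o(1))\lambda^{1-\gamma}-\lambda c=(KZ^{1/\gamma}+o(1))\,c^{-\theta},$$

which completes (6). With this $\lambda$, every asymptotically optimal family attains (12). So (13) gives $c^{-1}\int_IJ^\beta\to Z_I/Z$ for $\mathbb R$ and every half-line. This proves Theorem 2. $\blacksquare$

### 2.5 A criterion for $K=\kappa_p$

Normalize the cost so that it is tangent to the identity at $J_0$:

$$\Phi_\beta(j)=J_0+\frac{J_0}\beta\Big[(j/J_0)^\beta-1\Big].$$

By (9), $e_*\lambda^{1-\gamma}=\inf_{j>0}(Kj^{-\alpha}+\lambda j^\beta)$. Hence (10) gives

$$W(\beta):=\lim_{L\to\infty}\frac1L\inf\int_0^L\big(r+\Phi_\beta(J)\big)=\inf_{j>0}\big(Kj^{-\alpha}+\Phi_\beta(j)\big).$$

The right side is strictly increasing in $K$. When $K=\kappa_p$, the infimum is attained at $j=J_0$ and equals $E$. The ground-state code shows that $W\le E$. Therefore

$$K(p,\beta)\le\kappa_p,\quad\text{with equality if and only if }W(\beta)=E. \tag{14}$$

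Since $\Phi_\beta$ is nondecreasing in $\beta$, so is $W$. In (7), take $\sigma=1$ and a trapezoid $\chi$ of height $1$ on $[0,L]$ with ramps of unit length. This gives $\int_0^L(r+J)\ge E(L-2)-8$, so $W(1)=E$.

Set $\beta_c=\inf\{\beta:W(\beta)=E\}\le1$. Theorem 3 now reduces to three claims:

- **(A)** If $p\ge2$, then $W(\beta)<E$ for every $\beta<1$.
- **(B)** If $p<2$, then $W(\beta)<E$ for some $\beta>1/2$.
- **(C)** If $p<2$, then $W(\beta)=E$ for some $\beta<1$.

## 3 Properties of the ground state

From here on, $C$, $C_i$ and $c_i$ are positive constants depending only on $p$. Let $G=-f'/f$, an odd function with $\int G^2f=J_0$. The eigenvalue equation gives

$$2G'=G^2-V+E,\qquad 2f''=(G^2+V-E)f,\qquad (G^2f)'=(V-E)f'. \tag{15}$$

**Lemma 1.** *$G$ is nondecreasing, positive on $(0,\infty)$, and satisfies $V-E\le G^2\le C(1+V)$. If $p<2$, then $\Theta:=\int Vf''$ satisfies $0<\Theta\le J_0E$.*

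*Proof.* On $(0,\infty)$, $\psi$ is strictly concave up to $E^{1/p}$ and strictly convex afterwards. Since $\psi'(0)=0$ and $\psi$ decays, $\psi'<0$ there, so $G>0$.

Suppose $G'(z_1)<0$ for some $z_1>0$. While $G'<0$, the quantity $G^2-V$ decreases. By (15), $G'\le G'(z_1)$ from then on, contradicting $G>0$. So $G'\ge0$, which is equivalent to $G^2\ge V-E$.

If $z\ge0$ and $G(z)^2\ge2(z+1)^p$, then $G'\ge G^2/4$ on $[z,z+1]$. Integrating $(1/G)'\le-1/4$ gives $G(z)\le4$. This proves the upper bound.

Let $p<2$. We claim that $G'\le G'(0)=E/2$. Suppose $G'(z_1)>E/2$ for some $z_1>0$. As $G$ grows sublinearly, there is $z_2>z_1$ with $G'(z_2)<G'(z_1)$. So $G'$ attains its maximum over $[0,z_2]$ at an interior point $z$. There $G''=GG'-V'/2=0$ and $0<G/z\le G'$. Since $V''=(p-1)V'/z$,

$$G'''=G'\big(G'-(p-1)G/z\big)>0,$$

which is impossible at a maximum. This proves the claim, so $0<G/z\le E/2$. Integration by parts now gives $\Theta=p\int V\,(G/z)\,f\in(0,\,pr_0E/2]$, and $pr_0/2=J_0$. $\blacksquare$

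Define the real-analytic functions

$$F(\omega)=\int f(z)\cos\omega z\,dz,\qquad H(\omega)=\int G(z)^2f(z)\cos\omega z\,dz .$$

**Lemma 2.** *(a) If $p<2$, then $F>0$ on $\mathbb R$, and $H/F\to-(p+2)E$ as $|\omega|\to\infty$.*

*(b) If $p>2$, there is $\omega>0$ with $F(\omega)=0$ and $H(\omega)\ne0$.*

*Proof.* We first find the tails of $F$ and $H$. The even solution of the eigenvalue equation is $\psi(0)\sum_{j,k\ge0}a_{jk}|z|^{n}$, where $n=2j+(p+2)k$, $a_{00}=1$, and

$$4n(n-1)a_{jk}=a_{j,k-1}-Ea_{j-1,k}.$$

Coefficients with a negative index are zero. The series converges everywhere, since $|a_{jk}|\le C^{j+k}/(j+k)!$. With $s=p+2+\min(p,2)$, it gives near $0$

$$\begin{aligned}\frac{f(z)}{f(0)}&=\cos^2\frac{\sqrt Ez}2+\frac{|z|^{p+2}}{2(p+1)(p+2)}+O(|z|^s),\\ \frac{G(z)^2f(z)}{f(0)}&=E\sin^2\frac{\sqrt Ez}2-\frac{E|z|^{p+2}}{2(p+1)}+O(|z|^s).\end{aligned} \tag{16}$$

For every $l$, the $l$th derivatives of the remainders are $O(|z|^{s-l})$.

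Let $\zeta$ be a smooth, even, compactly supported function equal to $1$ near $0$. Each remainder, multiplied by $\zeta$, has Fourier transform $O(\omega^{-s-1})$. To see this, split it smoothly at $|z|\approx1/\omega$ and integrate the outer part by parts $l>s+1$ times. The transform of $\zeta(z)|z|^{p+2}$ is $2\Gamma(p+3)\sin(\pi p/2)\,\omega^{-p-3}$ up to a rapidly decaying term [19]. What remains of $f$ and $G^2f$ is a Schwartz function. So, as $\omega\to\infty$,

$$\omega^{p+3}F\to d,\qquad\omega^{p+3}H\to-(p+2)E\,d,\qquad d=f(0)\,\Gamma(p+1)\sin\frac{\pi p}2. \tag{17}$$

(a) Here $d>0$, which gives the limit. For $0<p<2$, the integral $\int V|\phi|^2$ is a positive multiple of

$$\iint\frac{|\hat\phi(\omega)-\hat\phi(\omega')|^2}{|\omega-\omega'|^{1+p}}\,d\omega\,d\omega'$$

[20]. Replacing $\hat\psi$ by $|\hat\psi|$ does not increase this term, and preserves $\int|\psi'|^2$ and $\int|\psi|^2$. Since $E$ is simple and $\hat\psi(0)>0$, we get $\hat\psi\ge0$. By analyticity $\hat\psi>0$ almost everywhere, so $F=\hat\psi*\hat\psi/2\pi>0$.

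(b) Suppose first that $F\ge0$. Then $f''(z)/f''(0)=\mathbb E\cos(z\xi)$, where $\xi$ has density proportional to $\omega^2F(\omega)$. By (16),

$$\mathbb E\cos(z\xi)=\cos(\sqrt Ez)-|z|^p/E+o(|z|^p). \tag{18}$$

As $p>2$, this gives $\mathbb E\xi^2=E$. The function $t\mapsto\cos\sqrt t$ is convex on $[0,\pi^2]$, and its tangent at any small $t_0$ is below $-1$ for $t\ge\pi^2$. It therefore lies above that tangent on all of $[0,\infty)$. Taking $t_0=Ez^2$ gives $\mathbb E\cos(z\xi)\ge\cos(\sqrt Ez)$ for small $z$, contradicting (18). So $F$ takes negative values, and $F(\omega_1)=0$ for some $\omega_1>0$.

If $H(\omega_1)\ne0$ we are done, so assume $H(\omega_1)=0$. The function $\Pi=G^2f-f''$ has transform $\hat\Pi=H+\omega^2F$. By (15),

$$2z\Pi'=-pVf=-p(Ef+f''-\Pi).$$

Taking transforms, we find that $Y=\omega^{1+\alpha}\hat\Pi$ satisfies

$$Y'=\alpha\,\omega^\alpha(E-\omega^2)F .$$

Now $Y$ vanishes at $0$, at $\omega_1$, and, by (17), at infinity. It is not identically zero on any interval, since $F$ is analytic. So $|Y|$ has a positive maximum in each of $(0,\omega_1)$ and $(\omega_1,\infty)$. At least one of the two maximizers differs from $\sqrt E$. At that point $F=0$ and $H=\hat\Pi\ne0$. $\blacksquare$

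## 4 Periodic codes that outperform the ground-state code

Write $\langle\cdot\rangle$ for the average over a period. Any code with bounded periodic $r$ and $J$ gives $W(\beta)\le\langle r+\Phi_\beta(J)\rangle$.

### 4.1 Reweighting the responses: proof of (A)

Fix $\omega>0$, and abbreviate $F=F(\omega)$ and $H=H(\omega)$. For small $\varepsilon$, take $\hat x=y$ and

$$P(y\mid x)=\frac{(1+\varepsilon\cos\omega y)\,f(x-y)}{N(x)},\qquad N(x)=1+\varepsilon F\cos\omega x. \tag{19}$$

The score is $-G(x-y)-N'/N$ and has mean zero. Hence

$$J=\frac{J_0+\varepsilon H\cos\omega x}{N}-\Big(\frac{N'}N\Big)^2=J_0+\varepsilon(H-J_0F)\cos\omega x+O(\varepsilon^2).$$

The second identity in (15) gives $r+J=E+2N''/N-(N'/N)^2$. Since $\langle N''/N\rangle=\langle(N'/N)^2\rangle$, we have $\langle r+J\rangle=E+\langle(N'/N)^2\rangle$. Expanding $\Phi_\beta$ about $J_0$, where its second derivative is $-(1-\beta)/J_0$, yields

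$$\langle r+\Phi_\beta(J)\rangle=E+\frac{\varepsilon^2}2\Big[\omega^2F^2-\frac{1-\beta}{2J_0}(H-J_0F)^2\Big]+O(\varepsilon^3). \tag{20}$$

Let $\beta<1$. If $p>2$, the bracket is negative at the frequency of Lemma 2(b). If $p=2$, then $f$ is standard Gaussian, $J_0=1$, $F=e^{-\omega^2/2}$ and $H=(1-\omega^2)F$. The bracket is then negative for $\omega^2>2/(1-\beta)$. This proves (A). $\blacksquare$

### 4.2 Warping the stimulus: proof of (B)

Let $p<2$. Apply the encoder (19) to $x+\varepsilon b\sin\omega x$ instead of $x$, with $b$ fixed, and keep $\hat x=y$. For small $\varepsilon$ this warp is increasing and commutes with a shift by one period. It therefore preserves $\langle\sqrt J\rangle$, and hence $\langle\Phi_{1/2}(J)\rangle$.

The new error at $x$ is $\mathcal R(x,\varepsilon b\sin\omega x)$, where

$$\mathcal R(x,t)=\frac1{N(x+t)}\int V(z)\big(1+\varepsilon\cos\omega(x-z)\big)f(z+t)\,dz .$$

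This function is $C^2$ in $(t,\varepsilon)$, uniformly in $x$, and $\mathcal R(x,0)$ is the old error. The third identity in (15) gives $\int Vf'\sin\omega z\,dz=-\omega(H+EF)$. Using $E-r_0=J_0$, we obtain

$$\partial_t\mathcal R(x,0)=-\varepsilon\omega(H+J_0F)\sin\omega x+O(\varepsilon^2),\qquad\partial_t^2\mathcal R(x,0)=\Theta+O(\varepsilon).$$

So the warp changes $\langle r\rangle$ by

$$\frac{\varepsilon^2}2\Big[-b\omega(H+J_0F)+\frac{\Theta b^2}2\Big]+o(\varepsilon^2).$$

Choose $b=\omega(H+J_0F)/\Theta$ and add (20), dropping its nonpositive term:

$$\langle r+\Phi_{1/2}(J)\rangle\le E+\frac{\varepsilon^2\omega^2F^2}2\Big[1-\frac{(H/F+J_0)^2}{2\Theta}\Big]+o(\varepsilon^2).$$

By Lemma 2(a), $(H/F+J_0)^2\to((p+2)E-J_0)^2>4E^2$. By Lemma 1, $2\Theta<2E^2$. Fixing a large $\omega$ and then a small $\varepsilon$, we get a code with $\langle r+\Phi_{1/2}(J)\rangle<E$. Its $J$ is bounded, so the strict inequality persists for $\beta$ slightly above $1/2$. This proves (B). $\blacksquare$

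## 5 Optimality under slightly concave constraints

Throughout this section $p<2$. Call a code *anchored* if it coincides with the ground-state code for all large $|x|$, any other responses then having probability zero.

Let $M$ be the uncentered Hardy–Littlewood maximal operator. We use $\|Mv\|_2\le C\|v\|_2$, the weak bound $|\{Mv>t\}|\le C\|v\|_1/t$, and $\int_0^\infty|v(x\pm t)|\,\nu e^{-\nu t}dt\le Mv(x)$ for $\nu>0$ [21]. Put $\Lambda=4(E+1)$.

### 5.1 A stability inequality

**Lemma 3.** *Every anchored code with bounded $r$ and $J$ satisfies*

$$Q:=\int(r+J-E)\,dx\ \ge\ c_1\int\Big[(\sqrt J-\sqrt{J_0})^2+r\,\mathbf 1_{r>\Lambda}+J\,\mathbf 1_{J>\Lambda}\Big]dx .$$

*The constant $c_1$ does not depend on the bounds for $r$ and $J$.*

*Proof.* In integrals over responses, $G$ stands for $G(x-\hat x(y))$. Set

$$\eta=2u'+Gu,\qquad A(x)=\int G^2u^2\,dy .$$

By Lemma 1, $r-E\le A\le C(1+r)$. Also $A=J_0$ for large $|x|$. The first identity in (15) gives

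$$\|\eta_x\|^2=r+J-E+2\frac d{dx}\int Gu^2\,dy .$$

The differentiation is justified by Fubini's theorem, since $G^2+|G'|\le C(1+V)$ and $r,J$ are bounded. The last integral vanishes for large $|x|$, so $Q=\iint\eta^2$. The triangle inequality then gives

$$\int(\sqrt J-\sqrt A)^2\le Q. \tag{21}$$

It remains to control $A-J_0$. Let $v$ be $A-J_0$ clipped to $[-1,1]$. It has compact support, and we set

$$D=\int v\,(A-J_0)=\int\min\big(|A-J_0|,\,|A-J_0|^2\big)<\infty .$$

We will show that $D\le CQ$.

By Lemma 2(a), the multiplier $H/F-J_0$ is bounded and continuous, and it vanishes at $0$. Define a real function $w$ by $\hat w=(H/F-J_0)\hat v$. Then $\|w\|_2\le C\|v\|_2$ and $w*f=v*((G^2-J_0)f)$ everywhere. Set

$$g(x,a)=\frac1{f(x-a)}\int_{-\infty}^x\Big[v(t)\big(G(t-a)^2-J_0\big)-w(t)\Big]f(t-a)\,dt .$$

By the convolution identity, this integrand has total integral zero. We may therefore replace $\int_{-\infty}^x$ by $-\int_x^\infty$.

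Let $z=x-a$ and $\nu=1+|G(z)|$. For $z,t\ge0$, monotonicity gives $\int_z^{z+t}G\ge\max(tG(z),(t-1)G(1))$. Together with Lemma 1, this yields

$$\frac{f(z+t)}{f(z)}\le Ce^{-c_2\nu t},\qquad G(z+t)^2+J_0\le C\nu^2(1+t)^p\le C\nu^2e^{c_2\nu t/2}.$$

Use the integral over $[x,\infty)$ when $z\ge0$, and symmetrically the one over $(-\infty,x]$ when $z<0$. We obtain

$$|g(x,a)|\le C\big(\nu\,Mv(x)+Mw(x)\big).$$

Now put $a=\hat x(y)$. Since $Mv\le1$,

$$\iint g^2u^2\le C\int\big[(1+A)(Mv)^2+(Mw)^2\big]\le C\|v\|_2^2+C\int(A-J_0-1)_+\le CD. \tag{22}$$

By the construction of $g$,

$$\partial_x(gu^2)=gu\eta+\big[v\,(G^2-J_0)-w\big]u^2 .$$

Multiply by the cutoff $\zeta(x/n)$, integrate in $x$ and $y$, and let $n\to\infty$. After integration by parts, the left side is $O(n^{-1/2})$ by (22). Also $\int\zeta(x/n)w(x)\,dx\to0$ by Parseval's identity, because $\hat w$ is bounded, continuous and zero at $0$. Hence

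$$D=-\iint gu\eta\le C\sqrt{DQ},$$

and so $D\le CQ$.

Finally, $\int(\sqrt A-\sqrt{J_0})^2\le CD$, and with (21) this bounds the first term in the lemma. If $r>\Lambda$, then $A-J_0\ge r-2E\ge\max(1,r/2)$, so the second term integrates to at most $2D$. If $J>\Lambda\ge4J_0$, then $J\le4(\sqrt J-\sqrt{J_0})^2$, which bounds the third. $\blacksquare$

### 5.2 Removing large values of $J$

Lemma 3 does not suffice by itself, because $\Phi_\beta$ is sublinear and a code could exploit very large values of $J$. We remove these by adapting the Lipschitz truncation method [22].

**Lemma 4.** *Take an anchored code and $\tau\ge\tau_0:=2\sqrt\Lambda$. Put $s=\sqrt J$ and*

$$\Omega_\tau=\{M(s\mathbf 1_{s>\tau/2})>\tau/2\}\cup\{r>\tau^2\}.$$

*There is an anchored code with $\tilde r,\tilde J\le C_1\tau^2$ such that $\tilde r=r$ and $\tilde J=J$ almost everywhere outside $\Omega_\tau$.*

*Proof.* Maximal functions are lower semicontinuous. So is $r$, being the supremum of the continuous errors for truncated losses. Thus $\Omega_\tau$ is open. It is bounded because the code is anchored and $s$ is locally integrable. At any $x\notin\Omega_\tau$ we have $r(x)\le\tau^2$ and $Ms(x)\le\tau$. In particular, $\|u_x-u_{x'}\|\le\tau|x-x'|/2$ for every $x'$.

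We modify the code on each component $(a,b)$ of $\Omega_\tau$.

If $b-a\le2$, interpolate linearly between $u_a$ and $u_b$, and normalize. Both vectors are nonnegative, so the interpolant has squared norm at least $1/2$. Hence $\tilde J\le2\tau^2$ and $\tilde u_x^2\le2(u_a^2+u_b^2)$. The latter gives $\tilde r\le C(1+r(a)+r(b))\le C\tau^2$.

If $b-a>2$, switch over $[a,a+1]$ from the constant encoder $u_a$ to the ground-state code on a new copy of $\mathbb R$. Switch to the constant encoder $u_b$ over $[b-1,b]$. By (8), $\tilde J\le J_0+\pi^2$ and $\tilde r\le C\tau^2$.

The new curve $\tilde u$ is $C\tau$-Lipschitz outside $\Omega_\tau$ and on the closure of each component, hence on $\mathbb R$. It agrees with $u$ outside $\Omega_\tau$, so the derivatives agree almost everywhere on that set. $\blacksquare$

### 5.3 Proof of (C)

Fix $\tau_1>\tau_0$, to be chosen below in terms of $p$ alone. For $1/2\le\beta<1$ we have $-J_0\le\Phi_\beta(j)\le j$. If $\beta$ is close enough to $1$, then also

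$$j-\Phi_\beta(j)\le\frac{c_1}2\big(\sqrt j-\sqrt{J_0}\big)^2\qquad(0\le j\le C_1\tau_1^2), \tag{23}$$

$$\Phi_\beta(j)\ge\tfrac12\min\big(j,\tau_1\sqrt j\big)\qquad(j>\Lambda). \tag{24}$$

Near $J_0$, (23) follows from $\Phi_\beta''=O(1-\beta)$. Elsewhere it follows from the convergence $\Phi_\beta(j)\to j$, which is uniform on bounded sets. That convergence also gives (24) for $j\le\tau_1^2$. For larger $j$, use that $\Phi_\beta(j)/\sqrt j$ is nondecreasing.

Take an anchored code with $r+J^\beta$ locally integrable, and set

$$X=\int\big(r+\Phi_\beta(J)-E\big),\qquad S(x)=r\,\mathbf 1_{r>\Lambda}+\min\big(J,\tau_1\sqrt J\big)\mathbf 1_{J>\Lambda}.$$

The function $S$ is integrable. We claim that $X\ge0$.

For $\tau\in[\tau_0,\tau_1]$, let $\tilde X$ and $\tilde Q$ be the values of $X$ and $Q$ for the code of Lemma 4. By (23) and Lemma 3,

$$\tilde X\ge\frac{\tilde Q}2\ge\frac{c_1}2\int_{\mathbb R\setminus\Omega_\tau}S .$$

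On $\Omega_\tau$, (24) gives $r+\Phi_\beta(J)\ge S/2-J_0$, while $\tilde r+\Phi_\beta(\tilde J)\le2C_1\tau^2$. The two integrands agree elsewhere. Therefore

$$X\ \ge\ c_3\int S-C\tau^2|\Omega_\tau|, \tag{25}$$

with constants that depend on neither $\tau_1$ nor $\beta$.

The weak maximal bound and Tonelli's theorem give

$$\int_{\tau_0}^{\tau_1}\tau|\Omega_\tau|\,d\tau\le C\int s\min(2s,\tau_1)\mathbf 1_{J>\Lambda}+\int r\,\mathbf 1_{r>\Lambda}\le C\int S .$$

Averaging (25) over $[\tau_0,\tau_1]$ against $d\tau/\tau$, we conclude that

$$X\ge\Big(c_3-\frac{C_2}{\log(\tau_1/\tau_0)}\Big)\int S .$$

Choose $\tau_1=\tau_0e^{C_2/c_3}$, and then $\beta\in[1/2,1)$ satisfying (23) and (24). This gives $X\ge0$.

Finally, take any code on $[0,L]$, $L>2$, with $\int_0^L(r+J^\beta)<\infty$. Anchor it by switching from the ground-state code over $[0,1]$ and back over $[L-1,L]$. By (8) and the subadditivity of $j^\beta$, this adds at most a constant to $\int_0^L(r+\Phi_\beta(J))$. The claim then gives

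$$\int_0^L\big(r+\Phi_\beta(J)\big)\ge EL-C$$

for the original code. Hence $W(\beta)=E$. This proves (C) and completes the proof of Theorem 3. $\blacksquare$
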